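# A short proof of the capacity theorems for $q$-state Potts neural networks, with retrieval in two steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Löwe and Vermet showed that a $q$-state Potts network with $N$ neurons and $cN/\log N$ random patterns has its threshold for exact retrieval at $c=q(q-1)/4$. They also showed that below this threshold a randomly corrupted pattern is restored by a bounded number of parallel updates. We give short, self-contained proofs of all their theorems. The argument needs no negative association, no union bounds over configurations and no induction on the number of errors. It also shows that two updates suffice.

## 1. Introduction

The Potts neural network of Kanter [6] is an associative memory of Hopfield type [5] whose neurons take $q\ge 2$ values, called colors. Its capacity for exact retrieval was determined by Löwe and Vermet [9]. Their work extends results for $q=2$ by McEliece, Posner, Rodemich and Venkatesh [10], Burshtein [2], Loukianova [8] and Bovier [1]. The purpose of this note is to simplify the proofs.

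We use the model of [9]. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$ and put
$$v_a:=e_a-\tfrac1q(1,\dots,1)^t,\qquad S:=\{v_1,\dots,v_q\},\qquad \theta:=1-\tfrac1q ,$$
so that $\langle v_a,v_b\rangle=\delta_{ab}-1/q$. The patterns $\xi^1,\dots,\xi^M\in S^N$ have independent entries, uniformly distributed on $S$. Throughout, $M=\lfloor cN/\log N\rfloor$ with $c>0$ fixed. The parallel dynamics $T=(T_i)_{i\le N}$ on $S^N$ is
$$T_i(\sigma)=\pi\Big(\sum_{j=1}^N W_{ij}\sigma_j\Big),\qquad W_{ij}=\sum_{\mu=1}^M\xi_i^\mu(\xi_j^\mu)^t. \tag{1}$$
Here $\pi(h)$ is the point of $S$ nearest to $h$, that is, the $v\in S$ maximizing $\langle v,h\rangle$. Ties are broken by any fixed rule, which may depend on $i$ and $\sigma_i$. We call the argument of $\pi$ in (1) the *field* at site $i$.

Let $d$ be the Hamming distance and let $0\le\varrho<\theta$, with $\varrho N$ an integer. The corrupted pattern $y^\mu$ is drawn uniformly from $\{x\in S^N: d(x,\xi^\mu)=\varrho N\}$, independently of the other patterns. For $\varrho=0$ it equals $\xi^\mu$, so stability of the patterns is a special case of the first of two questions:

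1. For which $c$ does a single update send $y^\mu$ to $\xi^\mu$?
2. If one update fails although $\xi^\mu$ is stable, how many are needed?

## 2. Results

Set
$$c_\varrho:=\frac{q^2(\theta-\varrho)^2}{4\theta},\qquad\text{so that}\qquad c_0=\frac{q(q-1)}4 .$$
All limits are for $N\to\infty$. We begin with the lower bound on the capacity.

**Theorem 2.1.** *Let $0\le\varrho<\theta$.*

1. *If $c<c_\varrho$, then $\mathbb P(T(y^\mu)=\xi^\mu)\to1$ for each fixed $\mu$.*
2. *If $c<c_\varrho/2$, then $\mathbb P(T(y^\mu)=\xi^\mu\text{ for all }\mu\le M)\to1$.*
3. *If $c<c_\varrho/3$, then almost surely, for all large $N$, $T(y^\mu)=\xi^\mu$ for all $\mu\le M$.*

**Remark 2.2.** This combines Theorems 2.1 and 2.4 and Remark 2.5 of [9]. The proof is the usual exponential Chebyshev argument, sketched there. We give it in full because the other proofs use the same estimate.

The constant in the first part cannot be improved.

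**Theorem 2.3.** *If $0\le\varrho<\theta$ and $c>c_\varrho$, then $\mathbb P(T(y^\mu)=\xi^\mu)\to0$ for each fixed $\mu$.*

**Remark 2.4.** The case $\varrho=0$ is Theorem 2.3 of [9]. The proof there follows [8] and [1] in handling the dependence between sites by negative association. We look only at a block of $o(N)$ sites. Given the entries outside the block, the fields in the block are independent up to a negligible error. The tail estimate at one site is then the standard lower bound argument of large deviation theory (see [3, Section 2.3]), a version of which is also used in [9].

The main theorem states that corruption costs no capacity if the dynamics may be iterated.

**Theorem 2.5.** *If $c<q(q-1)/4$ and $0\le\varrho<(q-1)/q$, then for each fixed $\mu$*
$$\mathbb P\big(T^k(y^\mu)=\xi^\mu\text{ for all }k\ge2\big)\to1 .$$

**Remarks 2.6.**

1. Theorem 2.6 of [9] gives $T^k(y^\mu)=\xi^\mu$ with high probability for some $k$ depending on $\varrho$. Here $k=2$ for every $\varrho$. By Theorem 2.3 this is optimal when $c_\varrho<c<c_0$.

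2. The difficulty is that $T(y^\mu)$ depends on all the patterns. In [9] it is overcome by three lemmas, based on union bounds over sets of sites and over Hamming balls. They reduce the number of errors to $N^\alpha$, then repeatedly from $N^\alpha$ to $N^{2\alpha-1+\varepsilon}$, and finally to zero. We replace them by Markov's inequality and one symmetry: exchanging the entries of a pattern at two sites where the input has the same color does not affect the first update at any other site. Using such exchanges to produce random signs is the classical symmetrization device of Vapnik and Chervonenkis [11]. We keep from [9] the idea of comparing the field near a pattern with the field at the pattern itself.

3. For $q=2$, retrieval in several steps up to the full capacity was conjectured in [10] and proved by Burshtein [2], who also bounds the number of steps. We have not compared his bound with ours, and claim no priority for the value $k=2$ in that case.

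4. The errors in $y^\mu$ must not depend on the other patterns. For worst-case errors and $q=2$, see Komlós and Paturi [7]. We do not treat the variants for sequential dynamics and for all patterns at once, which are mentioned without proof in [9, Remarks 2.7].

## 3. Proofs

Apart from the inequalities of Markov and Chebyshev, the only probabilistic inequality we use is Hoeffding's [4]: if $X_j$ are independent and centered with $|X_j|\le b_j$, then $\mathbb P(\sum_j X_j>t)\le\exp(-t^2/(2\sum_j b_j^2))$ for $t>0$.

We take $\mu=1$ and condition on $\xi:=\xi^1$ and $y:=y^1$. These two configurations are thus deterministic, and all estimates are uniform in them. From now on sums over $\mu$ run from $2$ to $M$. Constants $C$ do not depend on $N$, and $N$ is assumed large. We write $|\cdot|$ for the Euclidean norm and
$$L:=\log N,\qquad \kappa:=\frac{q^2}{4\theta c},\qquad\text{so that}\qquad \kappa(\theta-\varrho)^2=\frac{c_\varrho}{c}.$$

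Fields are measured in the seminorm
$$\|h\|:=\max_{a,b}\,\langle v_a-v_b,h\rangle=\max_a h_a-\min_a h_a ,\qquad h\in\mathbb R^q,$$
which satisfies $\|v_a\|=1$ and $\|h\|^2\le2|h|^2$. For $x\in(\mathbb R^q)^N$ define the overlaps and the *noise* at site $i$ by
$$\langle\xi^\mu,x\rangle:=\sum_{j}\langle\xi_j^\mu,x_j\rangle,\qquad g_i(x):=\sum_{\mu}\xi_i^\mu\,\langle\xi^\mu,x\rangle .$$
The noise is linear in $x$. For $\sigma\in S^N$ the field at $i$ is $(\theta N-d(\sigma,\xi))\,\xi_i+g_i(\sigma)$. Since $\langle v-\xi_i,\xi_i\rangle=-1$ for every $v\in S\setminus\{\xi_i\}$, we have
$$T_i(\sigma)=\xi_i\quad\text{if}\quad \|g_i(\sigma)\|<\theta N-d(\sigma,\xi), \tag{2}$$
$$T_i(\sigma)\ne\xi_i\quad\text{if}\quad \langle v-\xi_i,g_i(\sigma)\rangle>\theta N-d(\sigma,\xi)\ \text{ for some }v\in S\setminus\{\xi_i\}. \tag{3}$$

Two elementary distributions will occur. The variable $\langle\xi_j^\mu,v_a\rangle$ is centered, is bounded by $1$ in absolute value, and has variance $\theta/q$. For $a\neq b$, the variable $\langle v_a-v_b,\xi_i^\mu\rangle$ takes each of the values $\pm1$ with probability $1/q$ and is $0$ otherwise.

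**Lemma 3.1.** *Fix $r,\alpha>0$. For every $i$ and every deterministic $x\in(S\cup\{0\})^N$ with at most $\alpha N$ nonzero entries,*
$$\mathbb P(\|g_i(x)\|\ge rN)\le CN^{-\kappa r^2/\alpha}.$$

*Proof.* Fix $a\ne b$. The terms with $j=i$ contribute at most $M$, so
$$\langle v_a-v_b,g_i(x)\rangle\le M+\sum_\mu Z^\mu,\qquad Z^\mu:=\langle v_a-v_b,\xi_i^\mu\rangle\sum_{j\ne i}\langle\xi_j^\mu,x_j\rangle .$$
The $Z^\mu$ are i.i.d., and each is a product of two independent centered factors. Hence $\mathbb EZ^\mu=0$ and $\mathbb E(Z^\mu)^2\le2\alpha\theta N/q^2$. Hoeffding's inequality gives $\mathbb P(|Z^\mu|>t\sqrt N)\le2e^{-t^2/2}$. From $e^z\le1+z+z^2/2+|z|^3e^{|z|}$ we therefore get, for $0<\lambda\le N^{-1/2}$,
$$\mathbb Ee^{\lambda Z^\mu}\le\exp\big(\alpha\theta N\lambda^2/q^2+C\lambda^3N^{3/2}\big).$$
Take $\lambda=2\kappa rL/(\alpha N)$. Then $\lambda M$ and $M\lambda^3N^{3/2}$ are bounded, and
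$$\mathbb P\Big(M+\sum_\mu Z^\mu\ge rN\Big)\le C\exp\big(-\lambda rN+\alpha\theta MN\lambda^2/q^2\big)\le CN^{-\kappa r^2/\alpha}.$$
Now sum over $a\ne b$. $\square$

*Proof of Theorem 2.1.* By (2) and Lemma 3.1 with $\alpha=1$ and $r=\theta-\varrho$, we have for every $c>0$
$$\mathbb E\,d(T(y),\xi)\le CN^{1-c_\varrho/c}. \tag{4}$$
This bounds $\mathbb P(T(y)\ne\xi)$ and proves the first part. The probability that $T(y^\mu)\neq\xi^\mu$ for some $\mu\le M$ is then at most $CN^{2-c_\varrho/c}$. This tends to zero if $c<c_\varrho/2$. It is summable if $c<c_\varrho/3$, and the Borel–Cantelli lemma applies. $\square$

*Proof of Theorem 2.3.* Let $r:=\theta-\varrho$, so that $\kappa r^2<1$. Choose $\varepsilon>0$ so small that $u:=r+2\varepsilon$ satisfies $\gamma:=\kappa u(u+2\varepsilon)<1$.

Write $y=y'+y''$, where $y'$ is supported on the sites $j>M$ and $y''$ on the sites $j\le M$. Lemma 3.1 with $\alpha=\kappa\varepsilon^2/2$ shows that $\max_i\|g_i(y'')\|<\varepsilon N$ with probability at least $1-C/N$. For each $i\le M$ fix $z_i\in S\setminus\{\xi_i\}$ and put
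$$U_i:=\frac1N\langle z_i-\xi_i,g_i(y')\rangle=\frac1N\sum_\mu\langle z_i-\xi_i,\xi_i^\mu\rangle\,m^\mu,\qquad m^\mu:=\langle\xi^\mu,y'\rangle .$$
By (3) it suffices to show that $\max_{i\le M}U_i\ge r+\varepsilon$ with probability tending to one.

The $m^\mu$ are independent, with $\mathbb E(m^\mu)^2=(N-M)\theta/q$ and $\mathbb E(m^\mu)^4\le3N^2$. By the inequalities of Chebyshev and Markov, with probability at least $1-6M/N$,
$$\Big|\sum_\mu(m^\mu)^2-(M-1)(N-M)\frac\theta q\Big|\le N^{3/2}\qquad\text{and}\qquad\sum_\mu(m^\mu)^4\le N^3 .$$
Condition on such values of the $m^\mu$, and denote conditional probability and expectation by $\mathbb P'$ and $\mathbb E'$. The error terms below are uniform in these values. The $m^\mu$ involve only the sites $j>M$, so $U_1,\dots,U_M$ are i.i.d. under $\mathbb P'$.

For fixed $t$ let $\lambda:=2\kappa tL/N$, so that $\max_\mu|\lambda m^\mu|\to0$. Since $\log(1+\frac2q(\cosh z-1))=z^2/q+O(z^4)$,
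$$\varphi(t):=\mathbb E'N^{2\kappa tU_1}=\exp\Big(\frac{\lambda^2}q\sum_\mu(m^\mu)^2+O(\lambda^4N^3)\Big)=N^{\kappa t^2+o(1)} .$$
Treating the cases $U_1>u+\varepsilon$ and $U_1<u-\varepsilon$ separately, we get
$$\mathbb E'\big[N^{2\kappa uU_1}\mathbf 1_{\{|U_1-u|>\varepsilon\}}\big]\le N^{-2\kappa\varepsilon(u+\varepsilon)}\varphi(u+\varepsilon)+N^{2\kappa\varepsilon(u-\varepsilon)}\varphi(u-\varepsilon)=N^{\kappa(u^2-\varepsilon^2)+o(1)} .$$
This is less than $\varphi(u)/2$. Hence $\varphi(u)/2\le N^{2\kappa u(u+\varepsilon)}\,\mathbb P'(|U_1-u|\le\varepsilon)$, which gives $\mathbb P'(U_1\ge r+\varepsilon)\ge N^{-\gamma+o(1)}$. By independence,
$$\mathbb P'\Big(\max_{i\le M}U_i<r+\varepsilon\Big)\le\exp\big(-MN^{-\gamma+o(1)}\big)\to0 .\qquad\square$$

Theorem 2.5 requires one more lemma. It says that the errors left by the first update create little noise at every site.

**Lemma 3.2.** *Let $w:=T(y)-\xi$ and $s:=d(T(y),\xi)$. With probability tending to one,*
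$$D:=\max_i\|g_i(w)\|\le(L+1)^2s+10M .$$

*Proof.* We may permute the colors separately at each site, in $y$, in all patterns and in the tie rule. This changes neither $s$, nor $D$, nor the law of $\xi^2,\dots,\xi^M$. So we may assume that $y_1=\dots=y_N$.

Put $\Delta^\mu:=\langle\xi^\mu,w\rangle$ and $\Delta:=(\Delta^\mu)_{\mu\ge2}$, so that $g_i(w)=\sum_\mu\xi_i^\mu\Delta^\mu$. Exactly $s$ entries of $w$ are nonzero, and each of these has the form $v_a-v_b$. Therefore
$$|\Delta|^2=\sum_i\langle w_i,g_i(w)\rangle\le sD. \tag{5}$$
We now bound $D$ in terms of $|\Delta|$, by showing that the vectors $g_i(w)$ are close to each other and have a small average.

*Differences.* Fix $i\ne j$ and set
$$\tilde\Delta^\mu:=\sum_{l\ne i,j}\langle\xi_l^\mu,w_l\rangle,\qquad R:=\sum_\mu(\xi_i^\mu-\xi_j^\mu)\,\tilde\Delta^\mu .$$
Given $A\subseteq\{2,\dots,M\}$, exchange $\xi_i^\mu$ and $\xi_j^\mu$ for all $\mu\in A$. This preserves the law of the patterns. Since $y_i=y_j$, it also preserves every overlap $\langle\xi^\mu,y\rangle$. Hence it preserves $T_l(y)$ for all $l\ne i,j$, and with it the vector $\tilde\Delta$. Its only effect on $R$ is to reverse the signs of the terms with $\mu\in A$.

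Choosing $A$ uniformly at random, we see that
$$(R,\tilde\Delta)\quad\text{has the same law as}\quad\Big(\sum_\mu\epsilon_\mu(\xi_i^\mu-\xi_j^\mu)\tilde\Delta^\mu,\ \tilde\Delta\Big),$$
where the $\epsilon_\mu$ are independent fair signs, independent of the patterns. We have $|\langle v_a-v_b,\xi_i^\mu-\xi_j^\mu\rangle|\le2$. Hoeffding's inequality, applied to the signs for each pair $a,b$, therefore yields
$$\mathbb P\big(\|R\|>L|\tilde\Delta|\big)\le q^2e^{-L^2/8}=o(N^{-2}).$$
Moreover $|\Delta^\mu-\tilde\Delta^\mu|\le2$ for each $\mu$. So with probability tending to one, for all $i,j$,
$$\|g_i(w)-g_j(w)\|\le L\big(|\Delta|+2\sqrt M\big)+4M\le L|\Delta|+5M. \tag{6}$$

*Average.* Let $\bar\xi^\mu:=\frac1N\sum_j\xi_j^\mu$. Then $\mathbb E|\bar\xi^\mu|^2=\theta/N$, so $\mathbb E\sum_\mu\|\bar\xi^\mu\|^2\le2M/N\to0$. Thus $\sum_\mu\|\bar\xi^\mu\|^2\le1$ with probability tending to one. In that case the Cauchy–Schwarz inequality gives
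$$\Big\|\frac1N\sum_jg_j(w)\Big\|=\Big\|\sum_\mu\bar\xi^\mu\Delta^\mu\Big\|\le|\Delta|. \tag{7}$$

Averaging (6) over $j$, and then using (7) and (5), we obtain
$$D\le(L+1)|\Delta|+5M\le(L+1)\sqrt{sD}+5M\le\tfrac12D+\tfrac12(L+1)^2s+5M ,$$
which is the claim. $\square$

*Proof of Theorem 2.5.* Since $\kappa\theta^2=c_0/c>1$, we can choose $0<r<\theta$ with $\kappa r^2>1$. Each of the following holds with probability tending to one:

- $\max_i\|g_i(\xi)\|<rN$, by Lemma 3.1 with $\alpha=1$;
- $s\le N/L^3$, by (4) and Markov's inequality, because $c_\varrho>0$;
- $D\le(L+1)^2s+10M$, by Lemma 3.2.

When all three hold, linearity of $g_i$ gives, for every $i$,
$$\|g_i(T(y))\|\le\|g_i(\xi)\|+D\le rN+CN/L<\theta N-s .$$
By (2) with $\sigma=T(y)$, we get $T^2(y)=\xi$. The first event and (2) also give $T(\xi)=\xi$. Hence $T^k(y)=\xi$ for all $k\ge2$. $\square$
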